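# A Coding Theorem for Grammar-Based Logical Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demski's logical prior draws first-order sentences from a probabilistic grammar and keeps those which preserve consistency. We study it as a sequence predictor, for subcritical grammars, with bit $i$ expressed by $p(s^i(o))$. As a family, these priors match algorithmic probability with polynomially many bits of Chaitin's $\Omega$. No grammar does better. For each polynomial, grammars in which quantifiers and long subscripts are sufficiently rare do as well, up to $O(n^\epsilon)$ bits on strings of length $n$. Such grammars predict $\Omega$ itself with $O(n^\epsilon)$ errors. Every grammar gives positive probability to a noncomputable sequence, which refutes Demski's conjectured exponential equivalence with a Solomonoff-type prior. With his distribution on subscripts and a mild bound on quantifier nesting, the prior dominates the power $\mathcal M^\beta$ of Solomonoff's prior exactly when $\beta>1$.

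## 1 Introduction & Motivation

This paper sets out to measure how well the logical prior of Demski [3] predicts sequences. That prior draws sentences from a grammar, and keeps each one which is consistent with those already kept. Demski suggests that it might predict better than algorithmic probability. He conjectures, however, that it is exponentially equivalent to a variant of Solomonoff's prior $\mathcal M$, so that the two log losses agree up to constant factors. He also asks whether first-order syntax is efficient enough to give multiplicative dominance.

Two effects pull in opposite directions. First, a grammar is a wasteful way to encode programs. Second, every consistency check is a query to the halting problem. It is not clear that these queries can be put to use. They come in random order, and every helpful sentence competes with its own negation, which is about as likely.

We show that the queries can be used, and say how many. Write $P$ for the logical prior on strings, and $\Omega_k$ for the first $k$ bits of Chaitin's $\Omega$. All results concern the subcritical grammars and the encoding of bits fixed in section 2.

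- **A coding theorem** (Theorem 1). For every grammar there is a $c$ such that, for strings $x$ of length $n$,
$$K(x\mid\Omega_{n^c})\le-\log P(x)+O(1).$$
Conversely, for every $c$ and $\epsilon>0$, if quantifiers and long subscripts are sufficiently rare, then
$$-\log P(x)\le K(x\mid\Omega_{n^c})+O(n^\epsilon).$$
Thus some logical priors predict a Martin-Löf random sequence with vanishing error rate. It also follows that no grammar exponentially dominates all the others.
- **The cost of syntax** (Theorems 2 and 3). Take the subscript distribution proposed in [3], and suppose that a formula has on average at most $0.97$ immediate subformulas. Then the log loss of $P$ is at most $1+o(1)$ times that of $\mathcal M$. Nevertheless, $P$ does not dominate $\mathcal M$ multiplicatively.
- **The conjecture** (Theorems 2 and 4). For every grammar, $P$ exponentially dominates $\mathcal M$. The converse always fails, because $P$ has a noncomputable atom.

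The converse half of Theorem 1 does not cover the particular subscript distribution of [3]. Theorems 2–4 do.

The closest earlier comparisons concern other priors. Garrabrant et al. [8] modify Demski's process to sample Turing machines, so that program lengths enter directly. The limit of a logical inductor dominates $\mathcal M$ multiplicatively, and not conversely [7, Theorems 4.6.5–4.6.6]. Schmidhuber [16] obtains priors under which $\Omega$ is simple by allowing programs to revise their output. Definability of priors on arithmetic is studied in [14]. Classical tools are credited below where they are used.

## 2 Selected Background and Notation

Logarithms are in base 2. The letter $C$ denotes positive constants, which may depend on the grammar and may change from line to line.

### 2.1 First-Order Logic

The language has variables $v_j$, predicates $p_j$, functions $f_j$, equality, and $\neg,\wedge,\vee,\forall,\exists$. Subscripts are strings of decimal digits, with $\emptyset$ the empty string. Symbols with different arities are different. The length $|\phi|$ counts all symbols, including digits. The set of axioms saying that the domain is infinite is written $\mathrm{Inf}$.

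Fix the constant $o=f_1$, the unary function $s=f_2$ and the unary predicate $p=p_1$. Put $\bar i=s^i(o)$. For a finite or infinite sequence $x=x_0x_1\ldots$, let $\mathrm{Lit}(x)$ contain $p(\bar i)$ when $x_i=1$ and $\neg p(\bar i)$ when $x_i=0$.

This encoding reads a sequence by taking heads and tails. The equations suggested in [3] instead build it by prepending bits. Without further axioms those equations all hold in a one-element model, so they do not define a distribution on strings.

We use the following theorem of Kleene [11] and Craig and Vaught [2]; see also [15, section 3].

> *Let $\Gamma$ be a computably enumerable (c.e.) theory in a finite vocabulary, with no finite models. There is a sentence, using one new binary predicate, which implies $\Gamma$ and holds in some expansion of every countable model of $\Gamma$.*

**Lemma 1.** *Let a program $e$ enumerate a set $\Gamma$ of sentences in a finite vocabulary $V$, and let $h\notin V$ be a ternary function symbol. One can compute a sentence $\theta$ over $V\cup\{h\}$ such that:*

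1. *$\theta$ implies $\Gamma+\mathrm{Inf}$.*
2. *Every countably infinite model of $\Gamma$ becomes a model of $\theta$ after reinterpreting $h$ alone.*
3. *If all arities and subscript lengths in $V\cup\{h\}$ are at most $L\ge2$, then $|\theta|\le(|e|+|V|)L^{C}$.*

*If (3) is dropped, $\theta$ can be taken to contain exactly one occurrence of $h$, and to be otherwise independent of $h$.*

*Proof.* Introduce auxiliary constants $\mathsf0,\mathsf1,\mathsf e$ and binary functions $\langle\cdot,\cdot\rangle$ and $\mathrm{app}$. By iterated pairing, each bit string $w$ has a term $\hat w$ of length $O(|w|+1)$. Code each symbol by a bit string. Translate $f(\vec\tau)$ as $\mathrm{app}(\hat f,\langle\vec\tau\rangle)$, and a predicate atom $q(\vec\tau)$ as $\mathrm{app}(\hat q,\langle\vec\tau\rangle)=\mathsf0$. Write $\psi^*$ for the translation of $\psi$.

Apply the quoted theorem once, to $\mathrm{Inf}$ together with all sentences $\mathsf e=\hat{e'}\to\psi^*$, where program $e'$ enumerates $\psi$. This gives a fixed sentence $\theta^*$. Conjoin it with $\mathsf e=\hat e$ and with the definitions equating each symbol of $V$ to its translation.

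The result implies $\Gamma+\mathrm{Inf}$. A countably infinite model of $\Gamma$ expands to a model of it, by choosing an injective pairing function whose range omits $\mathsf0\ne\mathsf1$. Now replace the auxiliary constants by existentially quantified variables. Replace the two auxiliary functions and the new predicate by $h(z_1,\cdot,\cdot)$, $h(z_2,\cdot,\cdot)$ and $h(z_3,\cdot,\cdot)=z_3$, with the $z_i$ existentially quantified. This gives (1)–(3).

For the last claim, pass to prenex form and name the subterms headed by $h$ with new existential variables. Then $h$ occurs only in a conjunction $\bigwedge_i h(\vec u_i)=w_i$. By the standard abbreviation trick [5], this conjunction is equivalent to
$$\forall\vec u\,\forall w\,\Big(\bigvee_i(\vec u=\vec u_i\wedge w=w_i)\to h(\vec u)=w\Big).\qquad\square$$

### 2.2 Algorithmic Information Theory

$\mathcal M$ is the universal lower semicomputable semimeasure on sequences, and $K$ is prefix complexity. We use these standard facts [1, 4, 12].

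- If $\mu(i)$ is lower semicomputable and summable, then $\mu(i)=O(\mathcal M(0^i1))$.
- If $Q(\cdot\mid w)$ is uniformly computable with bounded total mass, then $K(x\mid w)\le-\log Q(x\mid w)+O(1)$.
- $\Omega$ is irrational and computably approximable from below. Its prefix $\Omega_k$ decides halting for all self-delimiting programs of length at most $k$.
- Both $K(\Omega_n)$ and $-\log\mathcal M(\Omega_n)$ are at least $n-O(1)$.

As in [3], $P_1$ *exponentially dominates* $P_2$ if $P_1\ge\alpha P_2^\beta$ for some $\alpha,\beta>0$. The dominance is *multiplicative* if $\beta=1$.

Demski's conjecture is stated for a prior $\mathcal M_2'$, whose programs print (location, bit) pairs and are discarded if they ever conflict. On initial segments, $\mathcal M_2'$ and $\mathcal M$ dominate each other multiplicatively: the pairs can be buffered and printed in order, and discarding programs only removes mass. We therefore compare with $\mathcal M$ throughout.

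The following is a familiar form of the coding bound for $\mathcal M$ (compare [6]).

**Lemma 2.** *There are uniformly printable finite or infinite sequences $Y_z$ such that, whenever $\mathcal M(x)>2^{-k}$, the string $x$ is a prefix of some $Y_z$ with $|z|=k$.*

*Proof.* Enumerate the tree of such strings, each after its prefixes. If the parent of a new string was a leaf, extend the sequence ending there. Otherwise start a new sequence. The leaves are pairwise incomparable, so fewer than $2^k$ sequences are started. □

In particular, if $\mathcal M$ is bounded below on the prefixes of an infinite sequence, then that sequence is computable.

### 2.3 The Logical Prior

A *grammar* $\mathcal G$ generates a formula by independent choices, all with positive rational probabilities.

- A formula is an equality, a predicate atom, a negation, a conjunction, a disjunction, or a universal or existential quantification. The last five have probabilities $g_\neg,g_\wedge,g_\vee,g_\forall,g_\exists$.
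- A term is a variable with probability $g_v$, and otherwise a function application.
- A predicate has arity $m$ with probability $(1-a)a^m$. Function arities are distributed likewise, with parameter $a'$.
- A subscript continues with each digit with probability $d$, and stops with probability $1-10d$. Thus subscript $j$ has probability $\nu(j)=(1-10d)d^{|j|}$. The value proposed in [3] is $d=1/11$.

We always assume that the grammar is *subcritical*: the mean number of immediate subformulas of a formula, and of immediate subterms of a term, is less than 1. Put
$$\gamma=\frac{\log10}{\log(1/d)},\qquad\rho=\frac{g_\forall+g_\exists}{1-g_\neg-2g_\wedge-2g_\vee}.$$
Both are less than 1, and $\rho$ is at most the mean number of immediate subformulas.

We call $\mathcal G(\phi)$ the *weight* of $\phi$. It satisfies
$$\mathcal G(\phi)\ge2^{-C|\phi|},\qquad\mathcal G(\neg\phi)=g_\neg\mathcal G(\phi).$$
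As usual for subcritical branching with geometric tails, $\Pr(|\phi|>L)\le C2^{-L/C}$. The expected number of quantifiers at nesting depth $r$ is $\rho^r$, so quantifier rank at least $r$ has probability at most $\rho^r$.

Draw formulas independently from $\mathcal G$. Skip those with free variables, and accept a sentence if it is consistent with those accepted before. Almost surely this produces a complete theory, and hence a sequence $X$, where $X_i=1$ when $p(\bar i)$ is in the theory. Let $P(x)=P_{\mathcal G}(x)$ be the probability that $X$ begins with $x$.

## 3 The Coding Theorem

### 3.1 Statement and Consequences

**Theorem 1.** *Below, $x$ ranges over nonempty strings and $n=|x|$.*

*(a) For every grammar there is an integer $c$ such that*
$$K(x\mid\Omega_{n^c})\le-\log P(x)+O(1).$$

*(b) Fix an integer $c\ge1$, a real $\epsilon>0$, and the parameters $g_v,a,a'$. Every grammar with sufficiently small $d$ and $\rho$ satisfies*
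$$-\log P(x)\le K(x\mid\Omega_{n^c})+O(n^\epsilon).$$

*Proof of (a).* For $i<n$, the sentence $p(\bar i)$ has a logical equivalent of length $O(\log n)$. To see this, express $s^{2j}(u)=v$ as
$$\exists w\,\forall u'\,\forall v'\,\big(((u'=u\wedge v'=w)\vee(u'=w\wedge v'=v))\to s^j(u')=v'\big),$$
treat odd exponents by one extra application of $s$, and recurse while reusing a fixed stock of variables. These equivalents have weight at least $n^{-C}$.

Take $t=n^{C+2}$, with $C$ an integer. Except with probability $O(2^{-n})$, the first $t$ draws include all $n$ equivalents and all have length at most $n^2$. On this event they determine the first $n$ bits. Let $P'(x)$ be the probability that the event occurs and the bits are $x$.

For a suitable $c$, the string $\Omega_{n^c}$ decides the consistency of every set of sentences of total length at most $tn^2$. It therefore computes $Q(x)=P'(x)+2^{-n}$. This function has total mass at most 2, and $P(x)=O(Q(x))$. □

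Part (b) is proved in section 3.3. We first note what follows from it.

**Corollary 1.**

1. *For each $\epsilon>0$, some grammar has $-\log P(\Omega_n)=O(n^\epsilon)$. Guessing the likelier next bit then makes $O(n^\epsilon)$ errors on $\Omega_n$.*
2. *For every infinite sequence $A$, with prefixes $A_{<n}$,*
$$\inf_{\mathcal G}\ \limsup_n\frac{-\log P_{\mathcal G}(A_{<n})}{n}=\inf_c\ \limsup_n\frac{K(A_{<n}\mid\Omega_{n^c})}{n}.$$
3. *For every grammar $\mathcal G$ there is a grammar $\mathcal G'$ such that $P_{\mathcal G}$ does not exponentially dominate $P_{\mathcal G'}$.*

*Proof.* Each wrong guess costs at least one bit of log loss, so (1) and (2) are immediate. For (3), take $c$ from part (a), and let $x$ be the $n$ bits of $\Omega$ which follow the first $n^c$. Then $K(x\mid\Omega_{n^c})\ge n-O(\log n)$, while $K(x\mid\Omega_{n^{c+1}})=O(1)$. Apply (b) with $c+1$ and $\epsilon=1/2$. □

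### 3.2 Steering the Generative Process

The idea is to pay for one carefully chosen first sentence. It fixes the meaning of all common symbols, apart from a finite table of bits. Later sentences become Boolean constraints on that table, and the process fills it in at no further cost.

Let $t$ be a large time horizon. Choose the following parameters:

- $L=\lceil C_0\log t\rceil$, where the constant $C_0$ is large enough that $\Pr(|\phi|>L)\le t^{-2}$. We may enlarge $C_0$ later.
- $D$ is least with $d^D\le1/t$. Thus $10^D=O(t^\gamma)$ and $(10d)^D=O(t^{\gamma-1})$.
- $r$ is least with $\rho^r\le t^{\gamma-1}$.

Let $V$ consist of the predicate and function symbols with at most $D$ digits and arity at most $L$. A sentence is *tame* if, after deleting leading negations, it has length at most $L$, quantifier rank at most $r$, and vocabulary within $V$. Tame sentences are closed under negation. The remaining sentences have total weight $O(t^{\gamma-1})$.

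Fix a constant $b\ge2$, and put
$$\ell=(L+b)2^r+1,\qquad\sigma=\max\Big\{\gamma,\ \frac{1-\gamma}{\log(1/\rho)}\Big\}.$$
Both $\ell$ and $|V|$ are at most $t^{\sigma+o(1)}$.

Choose a string $u$ of length $\ell$, an arity $m\le L$, and a set $J\subseteq\{0,\ldots,b-1\}^m$. Let $q$ be the predicate $p_2$ of arity $m$. Assign a *value* in $\{0,\ldots,b-1\}$ to each function symbol of $V$ other than $o$ and $s$. The *background theory* $B$ says:

- $s$ is injective and has no cycles, and $o$ is the only element outside its range.
- Every finite bit pattern occurs infinitely often as consecutive values of $p$ along $s$.
- $\mathrm{Lit}(u)$ holds.
- Each other function in $V$ is constant, and equals the numeral for its value.
- Each predicate in $V$ other than $p,q$ is false, and $q$ holds only of numeral tuples from $J$.

A *world* is an element $y\in\{0,1\}^J$. Let $\chi_y$ be the sentence saying that $q$ has table $y$ on $J$.

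**Lemma 3.**

1. *For every world $y$ and every sequence $A$ extending $u$, the theory $B+\chi_y+\mathrm{Lit}(A)$ has a countably infinite model.*
2. *$B+\chi_y$ decides every tame sentence. Thus each tame sentence defines a Boolean function of $y$, which can be computed by proof search.*
3. *Each tame sentence* touches *a computable set of at most $\Delta=t^{o(1)}$ tuples, and its function depends only on the touched coordinates. This set is independent of $J$, unchanged by negation, and empty if $q$ does not occur.*

*Proof.* For (1), take $\mathbb N$ coloured by $A$, together with a copy of $\mathbb Z$ containing every pattern infinitely often.

Under $B$, every term in a tame sentence reduces to a numeral or to $s^i(v)$. An atom $q(\vec\tau)$ can hold only when its remaining variables take values among $\bar0,\ldots,\overline{b-1}$. Distinct variables need distinct subscripts, so the sentence has only $O(L/\log L)$ of them. Enumerating their possible values gives at most $Lb^{O(L/\log L)}=t^{o(1)}$ tuples over all the atoms. These are the touched tuples.

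Given their entries in $y$, each $q$-atom becomes a disjunction of conjunctions of equalities. The sentence is then equivalent to one over $\{o,s,p\}$, of quantifier rank at most $r$ and term depth at most $L+b$. It remains to show that any two models of $B$ agree on such sentences.

This is Hanf's locality argument [10]. Play the Ehrenfeucht–Fraïssé game, with $o$ already chosen in both models. With $j$ rounds left, put $R_j=(L+b)2^j$ and maintain two conditions. Signed distances of size at most $R_j$ between chosen points agree, and corresponding points have isomorphic coloured neighbourhoods of radius $R_j$. These hold initially by the choice of $\ell$.

If a new point is within $R_{j-1}$ of a chosen point, answer at the same offset. Otherwise answer with a point which has the same neighbourhood and is far from all chosen points; the pattern axioms supply one. Both conditions are preserved. At $j=0$ they ensure agreement on all the atoms in question. □

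Now choose a nonempty set $W$ of worlds, and a finite or infinite sequence $Z_y$ for each world. The *tame process* starts with the set $W$. Each tame sentence $\phi$ arrives according to an independent Poisson process of rate $\mathcal G(\phi)$. On arrival it removes the worlds where it is false, unless that would remove all remaining worlds.

**Lemma 4.** *Let $u$ be the first $\ell$ bits of $x00\ldots$. Suppose that, from $u$ and $O(\log t)$ further bits, one can compute $t$, $m$, $J$ and the values, enumerate the complement of $W$, and print each $Z_y$. Let $\pi$ be the probability that, at time $t$, the sequence $Z_y$ extends $x$ for every remaining world $y$. Then, uniformly in $x$,*
$$-\log P(x)\le-\log\pi+t^{\sigma+o(1)}.$$

*Proof.* Let $\Gamma$ consist of $B$, the sentences $\neg\chi_y$ for $y\notin W$, and the sentences saying that $\chi_y$ implies each literal of $\mathrm{Lit}(Z_y)$ at a position $i\ge\ell$. A program of length $O(\ell+\log t)$ enumerates $\Gamma$. Lemma 1, applied with a symbol $h$ having $D+1$ digits, gives a sentence $\theta$ of length $t^{\sigma+o(1)}$. By Lemmas 1 and 3, a set of tame sentences is consistent with $\theta$ exactly when some world in $W$ satisfies it.

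Let the first draw occur at time 0, and the others at the times of a rate-one Poisson process. This does not change $P$. The first draw is $\theta$ with probability at least $2^{-C|\theta|}$. With probability at least $e^{-O(t^\gamma)}$, every further sentence drawn by time $t$ is tame. These events are independent of each other and of the tame arrivals.

When both occur, the logical process follows the tame process up to time $t$. With conditional probability $\pi$, its accepted sentences then imply $\mathrm{Lit}(x)$. □

### 3.3 Reading the Halting Probability

We now prove Theorem 1(b). The plan is to make the tame process carry out a binary search for $\Omega$. Individual sentences arrive in random order, but thresholds on large groups of sentences are crossed in a predictable order.

Put $k=n^c$. We may assume that $n$ is large.

**Step 1: a supply of literals.** Take $b=2$. Give value 1 to the symbols $f_\emptyset$ of positive arity, and value 0 to the others. Call a term *plain* if all its subscripts are empty. When $v_\emptyset=o$, a plain term equals $\bar1$ if it has arguments, and $\bar0$ otherwise.

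Put $\eta_1=(1-g_v)a'$ and $\eta_0=1-\eta_1$, and let $H>0$ be the binary entropy of $\eta_1$. Let $\eta_i'$ be the probability that a random term is plain with value $i$. As $d\to0$ we have $\eta_i'\to\eta_i$. We may therefore assume
$$(\eta_0')^{\eta_0}(\eta_1')^{\eta_1}\ge2^{-1.1H}.$$

Let $m$ be least with $2^{Hm/4}\ge k^5$, and put $t=\lceil a^{-m}2^{1.2Hm}\rceil$. Then $t=O(k^{C_1})$, where $C_1=24+20\log(1/a)/H$ depends only on $g_v,a,a'$.

Let $I$ be the set of $m$-bit tuples with exactly $\lfloor\eta_1m\rfloor$ ones. Its size is $2^{Hm+o(m)}$. For $\xi\in I$, consider the sentences
$$\exists v_\emptyset\,\big(v_\emptyset=o\wedge q(\tau_1,\ldots,\tau_m)\big),$$
where each $\tau_i$ is plain with value $\xi_i$. They all assert $q$ of the tuple $\xi$, and their total weight is at least $a^m2^{-1.1Hm}/C$. Those which are not tame are longer than $L$, and so weigh at most $t^{-2}$. Hence the tame ones weigh at least $2^{0.05Hm}/t$.

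**Step 2: isolating the literals.** We choose $J\subseteq I$ of size $N=\lceil2^{0.3Hm}\rceil$. Call a tame sentence *mixed* if it touches two or more elements of $J$. Sentences containing $q$ have total weight $O(a^m)$. So, for a uniformly random $J$, the expected weight of mixed sentences is
$$O\big(a^m\Delta^2N^2/|I|^2\big)=2^{-0.2Hm+o(m)}/t.$$
Find by search a set $J$ for which this weight is at most $2^{-0.1Hm}/t$. With probability $1-o(1)$, no mixed sentence arrives by time $t$.

An unmixed tame sentence defines either a constant function or a literal $y_\xi=i$. Let $\lambda_\xi^i$ be the total weight of the unmixed sentences defining that literal. These are computable rationals. Step 1 and closure under negation give
$$2^{0.04Hm}/t\le\lambda_\xi^1\le1,\qquad g_\neg\lambda_\xi^1\le\lambda_\xi^0\le\lambda_\xi^1/g_\neg.$$

There are $O(m)$ dyadic ranges for $\lambda^1_\xi$. We can therefore find $\lambda\ge2^{0.04Hm}/t$ and $3k^5$ coordinates with $\lambda\le\lambda_\xi^1\le2\lambda$. Divide these into $3k$ blocks of size $k^4$. The other coordinates will play no part.

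Call the first unmixed literal to arrive at a coordinate its *proposal*. Proposals at different coordinates are independent, and the time and value of each proposal are independent. After its proposal, a coordinate is constant on the remaining worlds, so later literals there have no effect. With probability $1-o(1)$, all proposals in the blocks arrive by time $t$.

**Step 3: binary search.** For $1\le i\le k$, let $N_i(t')$ count the proposals of value 1 in block $i$ by time $t'$. Its variance is at most $k^4$. For $t'\le1/\lambda$,
$$\frac{d}{dt'}\,\mathbb E N_i(t')=\sum_{\xi\text{ in block }i}\lambda_\xi^1e^{-(\lambda_\xi^0+\lambda_\xi^1)t'}\ge k^4\lambda/C.$$
Put $t_i=i/(k\lambda)$. The means of $N_i(t_{i-1})$ and $N_i(t_i)$ differ by at least $k^3/C$. Compute an integer $\vartheta_i\ge1$ within 1 of their midpoint. By Chebyshev's inequality and a union bound, with probability $1-O(1/k)$,
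$$N_i(t_{i-1})<\vartheta_i\le N_i(t_i)\qquad\text{for all }1\le i\le k.\tag{1}$$

Define a $k$-bit string $z(y)$ by setting its $i$th bit to 0 exactly when $y$ has at least $\vartheta_i$ ones in block $i$. Write $\Omega_k=\omega_1\ldots\omega_k$, and put
$$W=\{y:z(y)\ge\Omega_k\},$$
comparing the strings as binary integers. The complement of $W$ is c.e., since $z<\Omega_k$ exactly when $(z+1)2^{-k}<\Omega$.

The set $W$ contains the all-zero world and is closed under changing ones to zeros. Suppose no mixed sentence arrives. At any time, let the *least world* have ones exactly at the accepted positive literals. A proposal of 0 is always accepted. A proposal of 1 is accepted exactly when adding it keeps the least world in $W$.

Assume (1). We claim that at time $t_i$ the least world has
$$z=\omega_1\ldots\omega_i\,1\ldots1.$$
This holds for $i=0$. Between $t_{i-1}$ and $t_i$, the later blocks stay below their thresholds. An earlier block whose bit is still 1 cannot cross its threshold, since that would make $z<\Omega_k$. Block $i$ receives a proposal which would cross its threshold, and this is accepted exactly when $\omega_i=0$. The claim follows.

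At time $t_k\le t$, the least world thus has $z=\Omega_k$. By monotonicity and the definition of $W$, so does every remaining world.

**Step 4: the program.** Put $k'=K(x\mid\Omega_k)$, which is at most $2k$. Take the parities of $k'$ of the unused blocks. Let $Z_y$ be the output of the program formed by these parities, run on the condition $z(y)$. It is empty if that program does not halt.

$W$ does not constrain these blocks, so all their proposals are accepted. Each proposal takes each value with probability at least $g_\neg/(1+g_\neg)$. Each parity is therefore within $e^{-k^4/C}$ of a fair bit, and the parities spell a shortest program for $x$ with probability at least $2^{-k'-1}$.

This event is independent of (1), of the proposal times, and of the mixed arrivals. Hence $\pi\ge2^{-k'-2}$. The construction needs only $u,n,k'$ as input, so Lemma 4 gives
$$-\log P(x)\le K(x\mid\Omega_{n^c})+n^{cC_1\sigma+o(1)}.$$
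Finally, $\sigma\to0$ as $d,\rho\to0$, so we can arrange $cC_1\sigma<\epsilon$. □

## 4 Comparison

We now compare $P$ with $\mathcal M$ itself. The results of this section include the case $d=1/11$, where $\gamma=0.960\ldots$ and $2^{1-1/\gamma}=0.971\ldots$.

### 4.1 Syntax Costs Only a Lower-Order Term

**Theorem 2.** *Every grammar's prior exponentially dominates $\mathcal M$. If $\rho\le2^{1-1/\gamma}$, there is a $\delta>0$ such that*
$$\mathcal M(x)>2^{-k}\quad\Longrightarrow\quad-\log P(x)\le k+O(k^{1-\delta}).$$

*Proof.* By Lemma 2, $x$ is a prefix of some $Y_z$ with $|z|=k$. Lemma 1, for the vocabulary $\{o,s,p\}$, gives a consistent sentence of length $O(k)$ which implies $\mathrm{Lit}(Y_z)$. It is drawn first with probability $2^{-O(k)}$. This proves the first claim.

For the second, the hypothesis says that $\sigma=\gamma$, and we may assume that $k$ is large. We will make the tame process generate $z$ nearly uniformly.

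Consider pairs of constants whose subscripts each have at least two digits, with $D_1$ digits in total. There are $R=(D_1-3)10^{D_1}$ such pairs. Using one as two arguments of a predicate contributes the factor
$$w=\big(a(1-g_v)(1-a')(1-10d)\big)^2d^{D_1}$$
to the weight. Since $d^{-\gamma}=10$, we can fix $D_1$ so large that $R=w^{-\gamma'}$ with $\gamma'>\gamma$. Give the $b$ constants involved distinct values, and give the other function symbols value 0.

Fix $\epsilon>0$ with $(1+\epsilon)\gamma<\gamma'$. Let $m$ be the least even number such that $N=R^{m/2}\ge k^{1+\epsilon}$. Let $J$ consist of the value tuples of all concatenations of $m/2$ pairs, and let $W=\{0,1\}^J$. Put $t=\lceil N^{1/\gamma'}\log^2N\rceil$.

Each of the $N$ corresponding $q$-atoms is tame when $C_0$ is large, and has weight at least $N^{-1/\gamma'}/C$. With probability at least $1/2$, they all arrive by time $t$, leaving a single world. Let $\pi(y)$ be the probability that only $y$ remains at time $t$.

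Say that a sentence *splits* the current set if it is true in some of its worlds and false in others. Each sentence depends on at most $\Delta$ coordinates, so at least $N/\Delta$ splitting steps are needed to reach a single world. If $\phi$ splits the set and keeps $y$, then $\neg\phi$ splits it and removes $y$. Thus $y$ survives each splitting step with conditional probability at most $1/(1+g_\neg)$. Consequently
$$\pi(y)\le(1+g_\neg)^{-N/\Delta}\le2^{-k-4}.$$

The tame process is a finite Markov chain with computable rates. We can therefore compute rational lower bounds for the $\pi(y)$, with sum at least $1/3$. Filling classes greedily according to these bounds, partition the worlds into $2^k$ classes, each of probability at least $2^{-k-3}$.

Index the classes by $z\in\{0,1\}^k$, and put $Z_y=Y_z$ on class $z$. Lemma 4 gives
$$-\log P(x)\le k+3+k^{(1+\epsilon)\gamma/\gamma'+o(1)}.\qquad\square$$

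For these grammars, $P$ has regret $O(n^{1-\delta})$ against every computable measure, on every string of length $n$. This follows because $\mathcal M$ dominates both that measure and the uniform one.

### 4.2 Multiplicative Dominance Fails

The lower-order term cannot be replaced by a constant. The reason is that new symbols keep arriving, and each is an opportunity to settle the whole sequence prematurely.

For a program $e$ printing a sequence, let $\theta_e(h)$ be the sentence of Lemma 1 for its literals, with $V=\{o,s,p\}$ and a single occurrence of $h$. If $h$ has subscript $j$, then
$$\mathcal G(\theta_e(h))=c_e\nu(j),\qquad\Pr(\text{a draw contains }h)\le C\nu(j),\tag{2}$$
where $c_e>0$ does not depend on $h$.

**Theorem 3.** *If $d>1/100$, then $\inf_iP(0^i1)/\mathcal M(0^i1)=0$.*

*Proof.* Note that $\gamma>1/2$. Let $\theta(h)=\theta_e(h)$, where $e$ prints $0^\infty$. Let $Q_t$ be the event that none of the first $t$ draws is a sentence $\theta(h)$ whose symbol $h$ is absent from the other $t-1$ draws.

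*First, $\Pr(Q_t)\le Ce^{-t^\gamma/C}$.* Let $D'$ be least with $td^{D'}\le\zeta$, for a small constant $\zeta$. Let $\mathcal H$ be the set of ternary function symbols with $D'$ digits, so $|\mathcal H|=\Theta(t^\gamma)$.

Subscripts are independent given the rest of a formula, and length has an exponential tail. So, for large $t$, the number $Y$ of occurrences of symbols from $\mathcal H$ in one draw satisfies $\mathbb Ee^Y\le1+C|\mathcal H|d^{D'}$. If $\zeta$ is small, Markov's inequality shows that the first $t$ draws contain fewer than $|\mathcal H|/2$ such occurrences, except with probability $e^{-|\mathcal H|/4}$.

Call a draw *special* if it is $\theta(h)$ with $h\in\mathcal H$. By (2) and the Chernoff bound, the number $S$ of special draws is at least $|\mathcal H|/C$, except with probability $e^{-|\mathcal H|/C}$.

Condition on which draws are special and on all the other draws, and suppose both bounds hold. The special symbols are independent and uniform in $\mathcal H$. In expectation, at least $S/2$ of them occur nowhere else. Changing one symbol changes this count by at most 2. By the bounded differences inequality, the count is zero with probability at most $e^{-S/8}$. This proves the first claim.

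*Second, few guesses are needed to find the accepted set.* Call a set *$j$-consistent* if no subset has a refutation with code at most $j$. Run the process on the first $t$ draws with $j$-consistency in place of consistency. Let $\mathcal T_t$ be the collection of accepted sets obtained as $j$ varies. It contains the true accepted set. We claim that, given the multiset of draws,
$$\mathbb E|\mathcal T_t|\le e^{2\sqrt t}.$$

Let $F(t)$ be the largest expected number of greedy outcomes for a uniformly random ordering of $t$ items, over all decreasing sequences of families closed under subsets. Rank the items by when their singletons leave the family, and suppose the first item drawn has rank $i$. The stages at which it is accepted contribute at most $F(t-1)$ outcomes in expectation. At later stages at most $t-i$ items are usable. Thus $F(0)=1$ and
$$F(t)\le F(t-1)+\frac1t\sum_{i=1}^tF(t-i).$$
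This is the recurrence from the analysis of Random-Facet [9, 13]. By induction, $F(t)\le\sum_j\binom tj/j!\le e^{2\sqrt t}$.

*Finally, we compare with $\mathcal M$.* Let $\Lambda_t$ be the total length of the first $t$ draws. For a finite set $T$ of sentences, put
$$\mu(T)=\sum_t\mathbb E\big[\Lambda_t\,1_{Q_t}\,1_{T\in\mathcal T_t}\big].$$
This function is lower semicomputable. Both $\Lambda_t$ and $Q_t$ depend only on the multiset of draws, so Cauchy–Schwarz gives
$$\sum_T\mu(T)\le\sum_t Ct\,e^{2\sqrt t}e^{-t^\gamma/C}<\infty.$$

Suppose $X$ begins with $0^i1$. There is a first draw $t$ after which the accepted set $T$ is inconsistent with $\mathrm{Inf}+\mathrm{Lit}(0^\infty)$. The event $Q_t$ must hold. Otherwise a sentence $\theta(h)$ with $h$ new would have been accepted, forcing $X=0^\infty$. So a given $T$ arises in this way with probability at most $\mu(T)/\|T\|$, where $\|T\|$ is its total length.

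By proof search, find $n(T)$ such that $T+\mathrm{Lit}(0^{n(T)})$ has no model with at least $n(T)$ elements. In any model of $\mathrm{Lit}(0^i1)$, the elements $\bar0,\ldots,\bar i$ are distinct. Hence $i<n(T)$.

Put $\epsilon_n=\sup\{1/\|T\|:n(T)>n\}$. This tends to 0, since only finitely many sets have any given total length. The function $i\mapsto\sum_{n(T)=i}\mu(T)$ is lower semicomputable and summable. Therefore
$$\sum_{i\ge n}P(0^i1)\le\epsilon_n\sum_{n(T)>n}\mu(T)\le C\epsilon_n\sum_{i\ge n}\mathcal M(0^i1).\qquad\square$$

### 4.3 A Noncomputable Sequence Is Learned

New symbols can also help. They give the process repeated chances to accept a short sentence which settles the sequence far ahead of any later interference.

**Theorem 4.** *For every grammar there is a noncomputable c.e. set $A$ with $\Pr(X=A)>0$. Consequently $\mathcal M$ does not exponentially dominate $P$.*

*Proof.* By (2), the first draw containing $h$ is $\theta_e(h)$ with probability at least $c_e/C$. With positive probability, this happens for infinitely many $h$. Changing finitely many draws affects only finitely many symbols, so by the zero-one law it happens for infinitely many $h$ almost surely.

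We can therefore compute times $0=t_0<t_1<\cdots$ and finite sets of formulas $\emptyset=F_0\subseteq F_1\subseteq\cdots$ with the following property. Call draws $t_{k-1}+1,\ldots,t_k$ *period $k$*. Then the following event $E_k$ has probability greater than $1-2^{-k-1}$:

- Every draw in period $k$ belongs to $F_k$.
- For every program $e$ of length at most $k$, some draw in the period is $\theta_e(h)$, where $h$ occurs neither in $F_{k-1}$ nor earlier in the period.

The probability of $E_k$ is a computable rational, so $t_k$ and $F_k$ can be found by search. The events $E_k$ are independent.

We build $A$ by the usual construction of a low simple set [17], with one nondecreasing restraint $R_k$ for each $F_k$. Initially $A$ is empty and all restraints are 0. At stage $j$, do the following.

1. Consider each $k\le j$ and each set of sentences $\Sigma\subseteq F_k$. If $\Sigma+\mathrm{Inf}+\mathrm{Lit}(A)$ has a refutation with code at most $j$, using the current $A$, take the least one. Raise $R_k$ if necessary, so that it uses only literals at positions below $R_k$.
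2. Find the least $i\le j$, if any, which has not yet acted and for which the $i$th c.e. set has produced a number exceeding $2i,R_0,\ldots,R_i$. Let $i$ act by putting that number into $A$.

Only an index $i<k$ can change $A$ below the current $R_k$, and each index acts at most once. After the last such action, protected refutations remain valid, so the least refutation for each $\Sigma$ can only decrease. Thus $R_k$ reaches a final value, which we also call $R_k$. It follows that $A$ is coinfinite and meets every infinite c.e. set, so it is noncomputable. Moreover, for $\Sigma\subseteq F_k$,
$$\Sigma+\mathrm{Inf}+\mathrm{Lit}(A)\text{ inconsistent}\ \Longrightarrow\ \Sigma+\mathrm{Inf}+\mathrm{Lit}(A_{<R_k})\text{ inconsistent}.\tag{3}$$

There is a program $e_k$ of length $O(\log k)$ which prints $A_{<R_k}$. It is given $k$ and the number of indices $i<k$ which ever act. It waits for those actions, and from then on prints $A$ up to the current restraint. Choose $k_0\ge1$ so that $|e_{k+1}|\le k$ for all $k\ge k_0$.

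Since $E_{k_0}$ has positive probability, $F_{k_0}$ contains some sentence $\theta_{e_{k_0+1}}(h)$. With positive probability, the first $t_{k_0}$ draws all equal this sentence and $E_k$ holds for every $k>k_0$. On this event we show by induction that, at the start of each period $k>k_0$, the accepted set

- is contained in $F_{k-1}$,
- is consistent with $\mathrm{Lit}(A)$, and
- implies $\mathrm{Inf}+\mathrm{Lit}(A_{<R_k})$.

This holds for $k=k_0+1$. During period $k$, statement (3) shows that any draw which would destroy consistency with $\mathrm{Lit}(A)$ is rejected. At some point $\theta_{e_{k+1}}(h)$ is drawn with $h$ new. By Lemma 1, a countable model of the accepted set and $\mathrm{Lit}(A)$ can be made to satisfy it. It is therefore accepted, which completes the induction.

The final theory is consistent with $\mathrm{Lit}(A)$, so $X=A$. Since $A$ is noncomputable, $\mathcal M(A_{<n})\to0$, while $P(A_{<n})$ is bounded below. □

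Theorems 2–4 together settle the comparison for the subscripts of [3].

**Corollary 2.** *Suppose $d=1/11$ and $\rho\le0.97$. There is an $\alpha>0$ with $P\ge\alpha\mathcal M^\beta$ if and only if $\beta>1$. There are no $\alpha,\beta>0$ with $\mathcal M\ge\alpha P^\beta$. Both statements also hold with $\mathcal M_2'$ in place of $\mathcal M$.*

## 5 Conclusion & Questions

Demski's suggestion that a logical prior could improve prediction is correct, and his conjectured equivalence is not. Across the family of subcritical grammars, the improvement amounts to polynomially many bits of $\Omega$. This is a statement about the ideal prior. No computable approximation can share its performance on $\Omega$.

The exact strength of a single grammar remains open. In particular, we do not know whether a grammar with $d=1/11$ can predict $\Omega$ with sublinear loss. Our method pays about $t^\gamma$ bits to keep unfamiliar symbols away for time $t$. The count in section 4.2 suggests that $t$ randomly ordered queries yield only about $\sqrt t$ useful bits. Is there a genuine change of behaviour at $\gamma=1/2$?

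It would also be interesting to remove the bound on $\rho$ from Theorem 2, to treat critical grammars, and to characterize the sequences to which a given grammar assigns positive probability.
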